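# Realizable Frequency Distributions in Dynamic Control Allocation

Claude

*Autonomous unpublished manuscript*

**A dynamic control allocator should give each actuator the frequencies at which it is cheapest to use. The ideal distribution, found by optimizing one frequency at a time, is in general noncausal. We determine what causality costs for linear allocation without saturation, with a constant effectiveness matrix and positive continuous frequency weights. The worst loss, over all effectiveness matrices and all $\ell_p$ measures of effort, lies between $e^{D/2}/3$ and $10e^{7D}$, where $D$ measures the mean oscillation of the logarithms of the weight ratios. The constants do not depend on the number of actuators or axes. The upper bound is achieved by blending static allocators through one bank of complementary filters. For quadratic effort, the worst loss over all suites built from given actuator types equals the value of a scalar prediction problem. For penalties on position and its first one, two, or three differences, the worst energy ratios are exactly $2$, $4+2\sqrt2$, and $18+12\sqrt2$. Rate-penalized quadratic programming with explicit weights achieves the first.**

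## Introduction

Modular flight control separates two decisions. A control law selects the total control effect $v$, and a control allocator selects actuator positions $u$ with $Bu=v$. For linear quadratic design with constant weights, this separation loses nothing.[1] When the actuators differ in bandwidth, however, the best distribution depends on frequency.

Davidson et al.[2] split the command into two bands and apply a different pseudoinverse to each. Härkegård[3] penalizes actuator rates in a quadratic program and shows that the nonsaturated solution is a stable linear filter. Neither method comes with a bound on its distance from the best distribution. That distribution is in general noncausal, as Duan and Okwudire[4] point out. It is therefore not clear which frequency distributions can be realized, even approximately, or how much the modular structure can lose.

For one given linear quadratic system, the best ratio between causal and noncausal cost can be computed,[5] in particular through a Nehari problem.[6] A related price of causality has been studied for resource procurement.[7] These results give no bound that holds across actuator suites.

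The existence of a good causal right inverse is a corona problem. General matrix corona bounds grow exponentially with the rank,[8] although a dimension-free bound holds under an additional curvature condition.[9] The closest mathematical results concern weighted Hardy spaces. There, bounded mean oscillation of the logarithmic weight ratios is known to govern pairs of weights[10] and finite families.[11]

In this paper, the loss is bounded from above and below by one index of the weights, with absolute constants. The key idea is to freeze the weights at finitely many frequencies and join the resulting static allocators with causal filters that do not depend on $B$. For quadratic effort, $B$ can be eliminated exactly. This gives the best constants for common actuator models and a tuning rule for the allocator of Ref. 3. Throughout, $B$ is constant and no actuator saturates.

## Control-Allocation Problem Formulation

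Let $B\in\mathbb R^{k\times m}$ have full row rank, with $m\ge2$. Time is counted in samples, and $\Delta u(t)=u(t)-u(t-1)$. We identify a signal with its transform $\sum_t u(t)\zeta^t$. Frequencies are then points $\zeta=e^{-\mathrm i\omega}$ on the unit circle. Causal stable filters are the bounded analytic functions in the disk, denoted by $H^\infty$. Square-summable signals that vanish for $t<0$ form the space $H^2$.

*Assumption 1:* Actuator $i$ has a weight $w_i(\zeta)$ that is continuous, positive, and even in $\omega$.

Put $W=\mathrm{diag}(w_i)$. The effort at frequency $\zeta$ is $\|W(\zeta)u\|_p$, where $1\le p\le\infty$. If actuator $i$ has a stable transfer function $g_i$ with a stable causal inverse, then $w_i=1/|g_i|$ measures the size of its precompensated command.

For a right inverse $G$ of $B$, define

$$\rho_\zeta(G)=\|W(\zeta)GBW(\zeta)^{-1}\|_p=\sup_{v\ne0}\frac{\|W(\zeta)Gv\|_p}{\min_{Bu=v}\|W(\zeta)u\|_p}\tag{1}$$

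A dynamic allocator is a matrix $H\in H^\infty$ with $BH=I$. It produces the command exactly and without lag. Let

$$\rho(H)=\operatorname*{ess\,sup}_\zeta\rho_\zeta[H(\zeta)],\qquad \rho_*=\sup_\zeta\min_G\rho_\zeta(G),\qquad \gamma_p(B,W)=\inf_H\frac{\rho(H)}{\rho_*}\tag{2}$$

Thus $\gamma_p$ is the loss relative to the best noncausal linear allocator. If $p=2$ or $k=1$, the minimum-effort solution can be chosen linear in $v$, so that $\rho_*=1$. By convexity and symmetry under conjugation, both $G$ and the coefficients of $H$ can be taken real.

For $p=2$, Eq. (2) has a closed-loop meaning. Consider any plant, linear or not, that depends on $u$ only through $Bu$. Suppose that some controller produces the square-summable input $u^\circ$. Feeding $v=Bu^\circ$ to $H$ leaves the plant trajectory unchanged. By Parseval's formula, it multiplies the weighted actuator energy by at most $\rho(H)^2$.

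To state the results, let $h=(\log w_1,\ldots,\log w_m)$. For $|z|<1$, let $\langle\cdot\rangle_z$ denote the average over the circle against the Poisson kernel at $z$, and put $h(z)=\langle h\rangle_z$. Each $z$ selects a frequency band, with a center and a width. Define

$$d(a,b)=\max_i(a_i-b_i)-\min_i(a_i-b_i),\qquad D=\sup_{|z|<1}\big\langle d[h(\cdot),h(z)]\big\rangle_z\tag{3}$$

The index $D$ measures how much the relative costs of the actuators vary within a band. It is unchanged if each weight is multiplied by its own constant, or all weights by a common function.

## Realizable Distributions

### Filter-Bank Solution

*Theorem 1:* Let Assumption 1 hold. There are frequencies $\zeta_1,\ldots,\zeta_n$ and real polynomials $\phi_1,\ldots,\phi_n$ with $\sum_l\phi_l=1$, depending only on the weights, with the following property. For any $B$ and $p$, let $G_l$ be a real minimizer of $\rho_{\zeta_l}$. Then

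$$H(\zeta)=\sum_{l=1}^n\phi_l(\zeta)G_l\tag{4}$$

is a dynamic allocator with $\rho(H)\le10e^{7D}\rho_*$.

Analytic partitions of unity adapted to a weight go back to Bourgain.[12] The proof combines the exponential correction of Jones[13] with the Brownian method of Varopoulos.[14]

*Proof:* Put $c_l(\zeta)=\exp d[h(\zeta),h(\zeta_l)]$. Equation (1) gives $\rho_\zeta(G_l)\le c_l(\zeta)\rho_*$. It therefore suffices to achieve

$$\sum_l c_l(\zeta)|\phi_l(\zeta)|\le10e^{7D}\tag{5}$$

If $D=0$, one constant filter will do, so let $D>0$.

Choose the $\zeta_l$ so that every boundary value of $h$ is within $d$-distance $0.01$ of some $h(\zeta_l)$. By Eq. (3), every $h(z)$ is within distance $D$ of a boundary value. Hence, for $|z|\le1$, there is a first index $l(z)$ with

$$d[h(z),h(\zeta_{l(z)})]\le D+0.01\tag{6}$$

Let $z_t$ be planar Brownian motion, started at zero and stopped on the circle, with filtration $\mathcal F_t$. Put $\sigma_0=0$. Let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $d[h(z_t),h(z_{\sigma_j})]=2D$, or infinity if there is none.

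After $\sigma_j$, this distance is a bounded continuous submartingale. By the strong Markov property, its final value has conditional mean at most $D$. Doob's inequality gives

$$\mathbb P(\sigma_{j+1}<\infty\mid\mathcal F_{\sigma_j})\le\tfrac12\tag{7}$$

Let $N$ be the last index with $\sigma_N<\infty$. By Eq. (7), $Y_j=\max(N-j,0)$ is square integrable and $\mathbb E(Y_j\mid\mathcal F_{\sigma_j})\le1$.

Every square-integrable function of a Brownian path is its mean plus an Itô integral.[15] Because $Y_j$ is real, there is thus a complex predictable process $a_j$ such that, for $t\ge\sigma_j$,

$$\mathbb E(Y_j\mid\mathcal F_t)-\mathbb E(Y_j\mid\mathcal F_{\sigma_j})=\mathrm{Re}\int_{\sigma_j}^t a_j\,dz$$

Define

$$f_j(t)=\exp\Big[-(2D+1)\int_{\sigma_j}^t a_j\,dz\Big]$$

This process is bounded by $e^{2D+1}$. On the event $N\ge j$, its final value $f_j$ satisfies

$$|f_j|\le e^{(2D+1)[1-(N-j)]}\tag{8}$$

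Because $(dz)^2=0$, Itô's formula shows that $1-f_j$ is a square-integrable integral against $dz$, starting at $\sigma_j$.

Let $e_j\in\mathbb R^n$ be the coordinate vector with index $l(z_{\sigma_j})$, and put

$$X=e_0+\sum_{j=1}^N(e_j-e_{j-1})(1-f_j)=e_N-\sum_{j=1}^N(e_j-e_{j-1})f_j\tag{9}$$

The entries of $X$ sum to one. The second expression in Eq. (9) will give the size estimate, and the first will give causality.

The triangle inequality yields $d[h(z_\infty),h(z_{\sigma_j})]\le2D(N-j+1)$. Together with Eqs. (6) and (8), this gives

$$\sum_l c_l(z_\infty)|X_l|\le e^{D+0.01}\Big[e^{2D}+2e^{6D+1}\sum_{s\ge0}e^{-s}\Big]\le9.8e^{7D}\tag{10}$$

The coefficient $e_j-e_{j-1}$ is known at time $\sigma_j$. Each term of the first sum in Eq. (9) is therefore an integral against $dz$. So is $z_\infty^s$ for every integer $s\ge1$, and the product of two such integrals has mean zero. The terms are uniformly bounded and $\mathbb EN\le1$, so we may sum to get $\mathbb E(Xz_\infty^s)=0$.

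Because $z_\infty$ is uniform on the circle, $\phi(\zeta)=\mathbb E(X\mid z_\infty=\zeta)$ has no negative Fourier coefficients. Its entries sum to one. By Jensen's inequality, it satisfies Eq. (5) with $9.8$ in place of $10$.

Averaging $\phi(\zeta)$ with $\overline{\phi(\bar\zeta)}$ makes its coefficients real and preserves these properties. Finally, replace $\phi$ by a Fejér mean. This is a polynomial whose entries still sum to one. The Fejér kernel is a positive approximate identity and the $c_l$ are uniformly continuous, so Eq. (5) holds once the degree is large enough. □

The theorem has two practical implications:

1) With suitable filters and enough bands, the band-splitting structure of Ref. 2 is within a factor of the noncausal optimum that depends on $D$ alone.

2) A new effectiveness matrix requires new static gains $G_l$, but no new filters.

### Converse

Let $\beta$ be the largest value of the index (3) over pairs of actuators.

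*Theorem 2:* Let Assumption 1 hold. Then

$$\tfrac13e^{D/2}\le\sup_{B,p}\gamma_p(B,W)\le10e^{7D}\tag{11}$$

For each fixed $p$,

$$\tfrac12e^{\beta/2}\le\sup_B\gamma_p(B,W)\le10(2m)^{41\beta}\tag{12}$$

*Proof:* Fix $z$ and put $a_i(\zeta)=h_i(\zeta)-h_i(z)$. Let $O_i$ be analytic in the disk with $|O_i|=e^{h_i}$. We use the fact that $\log\sum_i|F_i|$ is subharmonic for analytic $F_i$.

Take a set $\mathcal J$ of $s$ actuators. Let $B$ be the row with entries $|O_i(z)|$ for $i\in\mathcal J$ and zero elsewhere. Then $\rho_*=1$, and any allocator satisfies

$$\rho(H)\ge s^{1/p-1}\Big(\sum_{i\in\mathcal J}|O_iH_i|\Big)\max_{i\in\mathcal J}e^{-a_i}$$

almost everywhere on the circle. At the point $z$, the sum is at least one, because $BH(z)=1$. Taking logarithms and averaging gives

$$\gamma_p(B,W)\ge s^{1/p-1}\exp\big\langle\max_{i\in\mathcal J}(-a_i)\big\rangle_z\tag{13}$$

For a pair $\{i,l\}$, the average equals $\langle|a_i-a_l|\rangle_z/2$. This proves the lower bound in Eq. (12).

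Next, take $p=\infty$ and a matrix $B$ whose nullspace is spanned by the vector $n$ with $n_i=1/|O_i(z)|$. A one-dimensional subspace admits a projection of norm one, so $\rho_*\le2$. For any allocator, $I-HB=nf^T$ with $f\in H^\infty$ and $f^Tn=1$. Hence,

$$1+\rho(H)\ge\Big(\sum_i|f_i/O_i|\Big)\max_ie^{a_i}$$

and again the sum is at least one at $z$. Because $\rho(H)\ge\rho_*$,

$$\frac{\rho(H)}{\rho_*}\ge\frac{1+\rho(H)}{1+\rho_*}\ge\tfrac13\exp\big\langle\max_ia_i\big\rangle_z\tag{14}$$

Use Eq. (13) with $p=1$ and all actuators. Its exponent and that of Eq. (14) add up to the average in Eq. (3). One of them is at least half of that average. With Theorem 1, this proves Eq. (11).

For the last bound we may assume $\beta>0$. Apply Eq. (7) to one pair, with the motion started at $z$. It shows that $|a_i-a_l|\ge2\beta j$ has Poisson measure at most $2^{-j}$. Summing over pairs,

$$D\le2\beta\sum_{j\ge0}\min(1,m^22^{-j-1})\le4\beta\log_2(2m)$$

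Theorem 1 now gives the upper bound in Eq. (12). □

Thus a class of weight matrices, of any sizes, can be realized with a loss that is uniform in $B$ and $p$ if and only if $D$ is bounded on the class.

### Slopes and Resonances

For weights with bounded Bode slopes, the filters can be written down. Put $s=(1-\zeta)/(1+\zeta)$, so that $|s|=\tan(\omega/2)$ for $0\le\omega<\pi$.

*Theorem 3:* Let Assumption 1 hold.

1) Suppose that every $\log(w_i/w_l)$ is $\alpha$-Lipschitz in $\log\omega$ on $(0,\pi]$. Then, with $n=\lceil\alpha\rceil+1$, we have $\gamma_p\le n4^n/2$ for all $B$ and $p$.

2) Suppose that every $w_i$ is the modulus of a rational function of degree at most $r$, where $r\ge1$. Then $\gamma_p\le10(erm)^{14r}$ for all $B$ and $p$. For $r=2$, there are suites with $\gamma_2\ge\sqrt m/4$.

*Proof:* 1) For $y>0$, let $G_y$ be a right inverse with $\rho_\zeta(G_y)\le\rho_*+\varepsilon$ at the frequency $|s|=y$. By continuity, it can be chosen piecewise constant with finitely many values. Define

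$$H=C_n\int_0^\infty\frac{(ys)^n}{(y+s)^{2n}}\,G_y\,\frac{dy}{y},\qquad C_n=\frac{(2n-1)!}{[(n-1)!]^2}\le n4^{n-1}\tag{15}$$

Because $|y+s|^2\ge y^2+|s|^2$ for $\mathrm{Re}\,s\ge0$, we have $H\in H^\infty$. The beta integral gives $BH=I$ for $s>0$, and hence everywhere.

The derivative of $\log\tan(\omega/2)$ with respect to $\log\omega$ is at least one, so the Lipschitz bound also holds in $\log|s|$. Substituting $\xi=\log(|s|/y)$ on the circle gives

$$\rho(H)\le(\rho_*+\varepsilon)\,C_n\int_{-\infty}^\infty\frac{e^{\alpha|\xi|}}{(2\cosh\xi)^n}\,d\xi\le2C_n(\rho_*+\varepsilon)\tag{16}$$

2) Automorphisms of the disk preserve the degree, so it suffices to bound the average in Eq. (3) at $z=0$. There,

$$a_i=\sum_{j=1}^r\log|1-c_{ij}\zeta|-\sum_{j=1}^r\log|1-c'_{ij}\zeta|$$

with all constants inside the disk. For $y\le1$, the set where $|1-c\zeta|<y$ has normalized measure at most $y/2$. Hence,

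$$\big\langle\max_ia_i\big\rangle_0\le r\log2+r\int_0^\infty\min(1,\tfrac12rme^{-x})\,dx=r\log(erm)$$

The same holds for $-a_i$. Thus $D\le2r\log(erm)$, and Theorem 1 applies.

For the example, take $w_i=|(1-\varrho c_i\zeta)(1-\varrho\bar c_i\zeta)|$ with $c_i=e^{\mathrm i\pi(2i-1)/(2m)}$ and $0<\varrho<1$. Then $h(0)=0$. Every $\zeta$ is within $\pi/(2m)$ of some $c_i$ or $\bar c_i$, so $\min_iw_i\le4/m$ everywhere when $\varrho$ is close to one. Equation (13) completes the proof. □

Slopes of at most $20\alpha$ dB per decade thus give a loss that is independent of the number of actuators and of the spread of their bandwidths. Lightly damped actuators with different resonances behave differently: the loss can grow with $m$, but only polynomially at a fixed order.

## Quadratic Case

Let us now take $p=2$. Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L^2$ norm of a signal. The first step is the known reduction to a Nehari problem,[6] written for our setting.

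*Lemma 1:* $\gamma_2(B,W)$ is the least $\gamma$ with the following property. For every $x\in L^2$ with $Bx\in H^2$, there is $u\in H^2$ with $Bu=Bx$ and $\|Wu\|\le\gamma\|Wx\|$.

*Proof:* The case $m=k$ is trivial. Otherwise, let the columns of $Z$ be a basis of the nullspace of $B$. Bounded, uniformly positive definite matrix functions have spectral factors, so we can write

$$U^*U=Z^TW^2Z,\qquad V^*V=(BW^{-2}B^T)^{-1}$$

with $U^{\pm1},V^{\pm1}\in H^\infty$. For $u=B^\dagger v+Ze$, where $B^\dagger=B^T(BB^T)^{-1}$, completing the square gives

$$|Wu|^2=|Vv|^2+|Ue-RVv|^2,\qquad R=-U^{-*}Z^TW^2B^\dagger V^{-1}\tag{17}$$

The stated property therefore means that $\mathrm{dist}(Rf,H^2)^2\le(\gamma^2-1)\|f\|^2$ for all $f\in H^2$.

The allocators are exactly $H=B^\dagger+ZU^{-1}YV$ with $Y\in H^\infty$, and $\rho(H)^2=1+\|Y-R\|_\infty^2$. The matrix Nehari theorem[16] states that $\min_Y\|Y-R\|_\infty$ is the supremum of $\mathrm{dist}(Rf,H^2)$ over unit vectors $f\in H^2$. □

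### Exact Loss

Let $\mathcal W$ be any nonempty family of weights satisfying Assumption 1, regarded as a catalog of actuator types. Let $\Gamma(\mathcal W)$ be the supremum of $\gamma_2(B,W)$ over all $k$, $m$, and $B$, and all choices $w_i\in\mathcal W$, with repetition allowed.

A predictor is a linear map $E$ on real scalar square-summable signals such that $Ex$ agrees with $x$ for $t<0$ and depends only on these past values.

*Theorem 4:* The worst allocation loss equals the least worst-case relative prediction error:

$$\Gamma(\mathcal W)=\inf_E\ \sup_{w\in\mathcal W}\ \sup_{x\ne0}\frac{\|w(x-Ex)\|}{\|wx\|}\tag{18}$$

*Proof:* Given $E$ and a vector signal $x$ with $Bx\in H^2$, put $u=x-Ex$, applying $E$ to the real and imaginary parts of each entry. Then $u\in H^2$. Also $BEx=EBx=0$, so $Bu=Bx$. By Lemma 1, $\Gamma$ is at most the right side of Eq. (18).

Conversely, let $\Gamma<\infty$. Take a finite list of real signals $x_j$ and weights $w_j\in\mathcal W$, including a zero signal. Let $x_j^-$ be the part of $x_j$ with $t<0$. Form a suite with one actuator for each entry of the list, and let the rows of $B$ be a basis of

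$$\Big\{b:\ \sum_jb_jx_j^-=0\Big\}$$

Then $Bx\in H^2$. Lemma 1 supplies $u\in H^2$, which can be taken real, with $Bu=Bx$ and $\|Wu\|\le\Gamma\|Wx\|$.

Every linear relation among the $x_j^-$ also holds among the $x_j-u_j$. Hence $x_j^-\mapsto x_j-u_j$ defines a linear map on their span, and this map preserves the past. Extend it by predicting zero on the orthogonal complement of that span among past signals. The resulting predictor satisfies

$$\sum_j\big[\|w_j(x_j-Ex_j)\|^2-\Gamma^2\|w_jx_j\|^2\big]\le0\tag{19}$$

By rescaling the $x_j$, we can achieve Eq. (19) with any prescribed nonnegative coefficients in the sum. The predictors form a convex set, and each bracket is convex in $E$. By the separating hyperplane theorem, for each $\varepsilon>0$ there is therefore one predictor that makes every bracket less than $\varepsilon$.

Now pass to the limit along an ultrafilter, as the list grows and $\varepsilon\to0$. For each $x$, the signals $Ex$ are eventually bounded, so they have a weak limit. These limits define a predictor. Norms are weakly lower semicontinuous, so its relative error is at most $\Gamma$ for all $x$ and $w$. □

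The right side of Eq. (18) contains neither $B$ nor any dimension. Finding one good scalar predictor therefore settles all multivariable suites built from the catalog.

### Penalties on Position and Its Differences

Let $\mathcal W_r$, $r\ge1$, consist of all weights of the form

$$w^2=\sum_{j=0}^rq_j|1-\zeta|^{2j},\qquad q_0>0,\quad q_j\ge0\tag{20}$$

These penalize $u,\Delta u,\ldots,\Delta^ru$. Because

$$|1+\theta(1-\zeta)|^2=1+\theta(1+\theta)|1-\zeta|^2\tag{21}$$

they include the command energy of any cascade of at most $r$ lags $(1+\theta\Delta)^{-1}$ with $\theta\ge0$.

*Theorem 5:* For $0\le l,n<r$, let

$$K_{ln}=\frac1{\sin[\pi(l+n+1)/(2r)]},\qquad S=\mathrm{diag}[(-1)^l]$$

and let $\kappa$ be the largest eigenvalue of $K^{-1}SKS$. Then

$$\Gamma(\mathcal W_r)^2=1+\kappa\tag{22}$$

For $r=1,2,3$, the values are $2$, $4+2\sqrt2$, and $18+12\sqrt2$.

Predictors for Eq. (20) are discrete analogs of Sobolev extension operators. Kalyabin[17] found those of least norm for a single Sobolev norm. Here one predictor must serve all the weights, and we use a discrete form of the classical extension by dilated reflections.

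*Proof:* Put $\lambda(z)=\exp[\mathrm i\pi(2z+1-r)/(2r)]$ and $\lambda_l=\lambda(l)$. The positive definite matrix $C=[1/(\lambda_l+\bar\lambda_n)]$ equals $K/2$ up to a diagonal unitary similarity. Thus $\kappa$ is the least number with $SCS\preceq\kappa C$.

We begin with the upper bound. Pick's theorem[18] states that values $y_l$ at the points $\lambda_l$ can be interpolated by an analytic function of modulus at most $\nu$ in the right half-plane if and only if

$$\big[(\nu^2-y_l\bar y_n)/(\lambda_l+\bar\lambda_n)\big]\succeq0$$

The function $\lambda$ maps the strip $-\frac12<\mathrm{Re}\,z<r-\frac12$ onto that half-plane. Hence there is an analytic $f$ on the strip with $|f|\le\sqrt\kappa$ and $f(l)=(-1)^l$. With $c=(r-1)/2$, put

$$M(z)=e^{\varepsilon z^2}f[c+(1-\varepsilon)(z-c)]+e^{z^2}R_\varepsilon(z)$$

where the polynomial $R_\varepsilon$ of degree less than $r$ restores $M(l)=(-1)^l$. Its coefficients tend to zero with $\varepsilon$. Given $\nu>\sqrt\kappa$, a small $\varepsilon$ therefore gives $|M|\le\nu$ on the closed strip.

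The function $M$ is analytic and has Gaussian decay in a wider strip. Mellin inversion gives

$$M(z)=\int_0^\infty\theta^z\mu(\theta)\,d\theta$$

with absolute convergence on the closed strip. Replacing $\mu$ by its real part preserves the bound and the interpolated values.

For finitely supported $x$ and $t\ge0$, define

$$(Ex)(t)=\int_0^\infty\mu(\theta)\big[(1+\theta\Delta)^{-t-1}x\big](-1)\,d\theta\tag{23}$$

where the inverse is the causal one. For $-r\le t\le-1$, the conditions $M(l)=(-1)^l$ make the right side equal to $[(1-\Delta)^{-t-1}x](-1)=x(t)$. We can therefore take up to $r$ differences in $t$ under the integral. Each one multiplies the operator by $-\theta\Delta$.

For $t\ge0$ and $j\le r$, the binomial series now gives

$$(\Delta^jEx)(t)=\int_0^\infty\mu(\theta)(-\theta)^j\sum_{n\ge0}\binom{t+n}{n}\frac{\theta^n}{(1+\theta)^{t+n+1}}(\Delta^jx)(-1-n)\,d\theta\tag{24}$$

With $\pi_n(\xi)=e^{-\xi}\xi^n/n!$, the coefficient in the sum equals $\int_0^\infty\pi_t(\xi)\pi_n(\theta\xi)\,d\xi$.

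The map $Ay=\sum_ny_n\pi_n$ is a contraction from $\ell^2$ to $L^2(0,\infty)$, because $\sum_n\pi_n=1$ and $\int\pi_n=1$. The operator in Eq. (24) is $(-1)^jA^*T_jA$, where

$$(T_jg)(\xi)=\int_0^\infty\mu(\theta)\theta^jg(\theta\xi)\,d\theta$$

The unitary Mellin transform turns $T_j$ into multiplication by $M$ on the line $\mathrm{Re}\,z=j-\frac12$. Hence its norm is at most $\nu$.

Write superscripts $+$ and $-$ for the parts of a signal with $t\ge0$ and $t<0$. We have shown that

$$\|\Delta^j(x-Ex)\|\le\|(\Delta^jx)^+\|+\nu\|(\Delta^jx)^-\|\le\sqrt{1+\nu^2}\,\|\Delta^jx\|$$

Extend $E$ by continuity, sum the squares with the coefficients $q_j$, and let $\nu\to\sqrt\kappa$. Theorem 4 gives $\Gamma^2\le1+\kappa$.

For the lower bound, take the predictor with error $\Gamma$ constructed in the proof of Theorem 4. Letting $q_0\to0$ shows that its bound also holds for the weight $|L|$, where $L=\tau^r(1-\zeta)^r$ and $\tau>0$. For $v\in H^2$, put

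$$J(x)=\|v-x\|^2+\|Lx\|^2$$

Because $Ev=0$, the signal $u=x-Ex\in H^2$ satisfies $J(u)\le\Gamma^2J(x)$.

Factor $1+|L|^2=|U|^2$, where $U$ is a polynomial of degree $r$ with no zeros in the closed disk. Then $\Theta=\zeta^r\bar U/U$ is a Blaschke product. Its zeros $z_l$ are the $r$ roots in the disk of $1+L(\zeta)L(1/\zeta)$. Completing the square gives

$$J(x)=\|\Theta Ux-\zeta^rv/U\|^2+\|g\|^2,\qquad g=Lv/U$$

Minimizing over $x\in L^2$ and over $u\in H^2$, we obtain

$$\mathrm{dist}(\zeta^rv/U,\Theta H^2)^2\le(\Gamma^2-1)\|g\|^2\tag{25}$$

For large $\tau$, the roots are $z_l=e^{-y_l}$ with $2\tau\sinh(y_l/2)=\lambda_l$. They are distinct, and $z_l=1-\lambda_l/\tau+O(\tau^{-2})$.

The least squared $H^2$ norm of a function with values $a_l$ at the points $z_l$ is $a^*C_\tau^{-1}a$, where $C_\tau=[1/(1-z_l\bar z_n)]$. The functions $g$ are dense in $H^2$, because $L/U$ is outer. Equation (25) thus implies

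$$\Lambda^*C_\tau^{-1}\Lambda\preceq(\Gamma^2-1)C_\tau^{-1},\qquad\Lambda=\mathrm{diag}[z_l^r/L(z_l)]$$

As $\tau\to\infty$, we have $C_\tau/\tau\to C$ and $\Lambda\to\mathrm i^{r-1}S$. Hence $SC^{-1}S\preceq(\Gamma^2-1)C^{-1}$. Inverting and conjugating by $S$ gives $SCS\preceq(\Gamma^2-1)C$, so that $\Gamma^2\ge1+\kappa$.

Direct evaluation gives $\kappa=1$, $3+2\sqrt2$, and $17+12\sqrt2$ for $r=1,2,3$. □

### Explicit Solution

For $r=1$, the optimal constant is achieved by the allocator of Ref. 3. Without saturation, and with zero as the preferred position, this allocator minimizes

$$|W_1u(t)|^2+|W_2\Delta u(t)|^2\qquad\text{subject to}\qquad Bu(t)=v(t)\tag{26}$$

at each sample. The solution has the form $u(t)=Fu(t-1)+Gv(t)$.

Let $m>k$ and $W^2=Q_0+|1-\zeta|^2Q_1$, with $Q_0$ and $Q_1$ positive diagonal. Choose a basis $n_i$ of the nullspace of $B$, and numbers $\eta_i>0$, such that

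$$n_i^TQ_0n_j=\delta_{ij},\qquad n_i^TQ_1n_j=\tau_i^2\delta_{ij},\qquad\eta_i(1+\eta_i)=\tau_i^2\tag{27}$$

*Theorem 6:* Select

$$W_1^2=Q_0,\qquad W_2^2=Q_1-\sum_i\frac{Q_1n_in_i^TQ_1}{(1+\eta_i)^2}\tag{28}$$

Then the nonzero eigenvalues of $F$ are $\eta_i/(1+\eta_i)$, and the allocator (26) satisfies

$$\rho(H)^2\le1+\lambda_{\max}(F)<2\tag{29}$$

*Proof:* The matrix $W_2^2$ is positive definite, because the $n_i/\tau_i$ are $Q_1$-orthonormal and $\tau_i<1+\eta_i$.

Put $a_i=n_i^TQ_0u$ and $b_i=n_i^TQ_1u/\tau_i^2$. Because $n_i^TW_2^2=n_i^TQ_1/(1+\eta_i)$, the optimality conditions for Eq. (26) are

$$a_i+\eta_i\Delta b_i=0\tag{30}$$

The matrix $F$ maps into the nullspace of $B$, on which $a_i=b_i$. Equation (30) then gives the stated eigenvalues.

Now fix a frequency and put $\delta=1-\zeta$. For any $u$,

$$|Wu|^2=\sum_i\big(|a_i|^2+\tau_i^2|\delta|^2|b_i|^2\big)+c$$

where $c\ge0$ and the differences $a_i-b_i$ depend only on $Bu$. Given $a_i-b_i$, term $i$ is at least

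$$\frac{\tau_i^2|\delta|^2|a_i-b_i|^2}{1+\tau_i^2|\delta|^2}$$

For the allocator, Eq. (30) gives $a_i-b_i=-(1+\eta_i\delta)b_i$. By Eqs. (21) and (27), its term $i$ is exactly this minimum multiplied by

$$1+\eta_i^2/\tau_i^2=1+\eta_i/(1+\eta_i)$$

Summing over $i$ proves Eq. (29). □

Hence, for quadratic position and rate penalties, one sample of memory keeps the actuator energy within a factor of two of any allocation of the same command, including one that knows the future. By Theorem 5, no linear allocator of any order improves this constant for all suites.

## Design Examples

### Actuator Dynamics

Consider the two-actuator system of Ref. 3, with $B=[2\ \ 1]$, bandwidths of 2 and 10 rad/s, and a sampling time of 0.02 s. With backward differences, the precompensated commands are $(1+25\Delta)u_1$ and $(1+5\Delta)u_2$. By Eq. (21), their energy corresponds to $Q_0=I$ and $Q_1=\mathrm{diag}(650,30)$.

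Equation (27) gives $n_1=(1,-2)^T/\sqrt5$, $\tau_1^2=154$, and $\eta_1\approx11.92$. Thus

$$W_1=I,\qquad W_2^2\approx\begin{pmatrix}143.8&46.7\\46.7&25.7\end{pmatrix}\tag{31}$$

The filter pole is approximately $0.923$. For every square-summable $v$, the command energy is at most $1.93$ times the noncausal minimum. Note that the rate weight is not diagonal, although the cost is.

### Position and Rate Limits

Consider any multivariable suite with position limits $\pm P_i$ and rate limits $\pm R_i$ per sample. A sinusoid respects these limits at all phases exactly when its amplitude is at most $1/w_i$, where

$$w_i=\max(1/P_i,\ |1-\zeta|/R_i)\tag{32}$$

The appropriate effort measure is $p=\infty$, and the weight ratios satisfy the slope condition with $\alpha=1$.

With $n=2$, Eq. (15) blends static allocators through second-order bandpass filters. Evaluating the integral in Eq. (16) gives

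$$\gamma_\infty\le3+3\pi/2<7.72\tag{33}$$

for all limits and all effectiveness matrices. This bound concerns steady sinusoidal commands and makes no claim about transient peaks.

## Conclusions

The loss from causality in dynamic control allocation is governed by the mean oscillation of the relative actuator costs. Bounded oscillation is necessary and sufficient for a loss that is uniform over effectiveness matrices and $\ell_p$ effort measures. One filter bank then serves all of them. The exponents in this two-sided estimate have not been optimized.

For quadratic effort, the worst loss is exactly the value of a scalar prediction problem. With position and rate penalties, the worst energy ratio is two, and rate-penalized quadratic programming achieves it after one generalized eigenvalue computation.

The results assume a constant effectiveness matrix and linear operation. Actuators that cannot be causally and stably precompensated, such as those with unequal delays, are not covered.
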